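# A randomized large-update IPM for convex quadratic SDO with polylogarithmically many full iterations and Õ(√d) back-solves per update

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex quadratic semidefinite optimization with matrices of order $n$, $m$ constraints and quadratic operator $\Omega$. Let $d\le m+\operatorname{rank}\Omega$ be the dimension of the affine space of dual slacks. We give a Las Vegas large-update interior-point method in exact real arithmetic. From a strictly feasible point near the 1-center, it finds a feasible primal-dual pair with duality gap at most $\varepsilon$. It takes $O(\log^6 n\log(n/\varepsilon))$ full iterations and an expected $O(\sqrt d\,\log^{11}n\log(n/\varepsilon))$ back-solves. A full iteration computes weight matrices and factorizes one $d\times d$ matrix in $O(dn^3+d^2n^2)$ operations. After a one-time elimination of variables, the remaining expected work per update is $\tilde O(dn^3+d^{3/2}n^2)$.

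## 1. Introduction

The main cost of an interior-point method (IPM) is to form and factorize a new Newton matrix in every iteration. Methods based on kernel functions [3] need $O(\sqrt n\log n\log(n/\varepsilon))$ such iterations with large updates and $O(\sqrt n\log(n/\varepsilon))$ with small updates. For convex quadratic semidefinite optimization (CQSDO), these bounds were obtained by Wang and Zhu [2] and, with a trigonometric kernel, by Xie, Luo and Hu [1]. For semidefinite optimization (SDO), Li and Terlaky [4] attained the second bound in a wide neighborhood.

Recently, Song and Zhang [6] extended the barrier of Lee and Sidford [5] to SDO. With it, $\tilde O(\sqrt m)$ Newton steps halve the gap, each step having its own Hessian. Here $\tilde O$ hides powers of $\log n$. The algorithms in [6–9] lower the cost of short steps by maintaining approximations of the changing Hessian. For linear optimization, Jiang, Kyng and Zöcklein [10] need only one matrix inversion per large update, followed by a coordinate method.

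This paper combines $\tilde O(\sqrt d)$ linear solves with polylogarithmically many factorizations per large update, for every self-adjoint positive semidefinite $\Omega$. We count two kinds of steps.

- A *full iteration* scales the $d$ constraint matrices, computes the weight matrices in (1) below, and forms and factorizes one weighted $d\times d$ Gram matrix. It costs $O(dn^3+d^2n^2)$ operations, like one dense Newton iteration for SDO with $d$ constraints.
- A *back-solve* consists of $O(1)$ triangular solves with an existing factor and $O(1)$ products of the data with vectors.

Theorem 4.7 replaces the factors $\sqrt n\log n$ and $\sqrt n$ of [1] by $\log^6n$ in the number of full iterations. For SDO we have $d=m$, so up to logarithms the number of solves is that of [6], while the number of factorized matrices is polylogarithmic. For $d>n$ our bound on the solves exceeds that of [1]. The search direction is not the trigonometric one, and we do not claim to improve the running times that [6, 9] obtain with fast matrix multiplication.

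The barrier function and its weights are those of [6]. They are computed by a Lewis-weight iteration in the spirit of [11], and the start from an artificial objective follows [5]. Recentering uses minimization over growing subspaces [12], with curvature charged to a trace bound much as in [13]. The idea of exploiting a feasible set of small Gaussian width is also not new; see [14, 15]. Orthogonality to the gradient of a matrix potential comes from discrepancy theory [16], and the dyadic estimates are of Rademacher–Menshov type. The main new ingredient is Theorem 4.3, which handles weights that do not commute with the search directions.

We work in exact real arithmetic. Scalar functions and Gaussian samples have unit cost, and a spectral decomposition of order $k$ costs $O(k^3)$. We write $E$ for the identity, $Y\bullet Z=\operatorname{Tr}(Y^TZ)$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_s$ for Schatten norms. Throughout, $n\ge2$, $L=\log(2n)$, and "poly" denotes a quantity bounded by $(2n)^{O(1)}$.

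## 2. Properties of the barrier function

We first list the classical inequalities that are needed.

**Lemma 2.1** (see [17] for (i)–(iv)):

(i) $\operatorname{Tr}e^{Y+Z}\le e^Y\bullet e^Z$ for symmetric $Y,Z$.

(ii) $\operatorname{Tr}(PYP)^p\le P^{2p}\bullet Y^p$ for $P,Y\succeq0$ and $p\ge1$.

(iii) $\|P^{1/2}YQ^{1/2}\|_s^2\le\|Y\|_s\|PYQ\|_s$ for $P,Q\succ0$, rectangular $Y$ and $s\ge1$.

(iv) $\|(Y^TY)^{1/2}-(Z^TZ)^{1/2}\|_F^2\le2\|Y-Z\|_F^2$.

(v) If $\mathcal P$ keeps the $k$ diagonal blocks of an orthogonal decomposition, then $\|\mathcal PY\|\le\|Y\|$, and $Y\preceq k\mathcal PY$ for $Y\succeq0$.

Part (v) holds because $\mathcal PY$ is an average of $k$ unitary conjugates of $Y$, one of which is $Y$. For $X,Y\succ0$, let $D(X,Y)=\operatorname{Tr}(X\log X-X\log Y-X+Y)$. The following comparison is also known.

**Lemma 2.2:** With $\chi=\max\{1,\|X\|\|Y^{-1}\|\}$,
$$\|X^{1/2}-Y^{1/2}\|_F^2\le D(X,Y)\le(2+\log\chi)\|X^{1/2}-Y^{1/2}\|_F^2 .$$

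*Proof.* Expand in eigenbases of $X$ and $Y$. Both quantities become sums of their scalar versions, with the same nonnegative coefficients. It remains to check that, for $s>0$,
$$(s-1)^2\le2s^2\log s-s^2+1\le(2+2\max\{0,\log s\})(s-1)^2.$$
The left inequality is $s\log s\ge s-1$. For the right one, the difference of the two sides decreases on $(0,1]$, is convex on $[1,\infty)$, and has value and slope zero at $1$. ∎

Let $\mathcal A:\mathbb R^d\to S^n$ be linear and injective, with $d\ge1$. Put $p=\lceil\log_2(4n^2)\rceil$ and $q=4p$. For $S\succ0$ and an invertible $d\times d$ matrix $R$ with columns $R_i$, let $B_i=S^{-1/2}\mathcal A(R_i)S^{-1/2}$ and
$$\Lambda=\sum_iB_i^2,\quad\rho=\Lambda^{p-1},\quad\sigma=\sum_iB_i\rho B_i,\quad N_{ij}=\operatorname{Tr}(B_i\rho B_j),\quad M=\frac{\Lambda^p+\sigma}2+\frac En. \tag{1}$$
The barrier function is
$$\Phi(S)=\min_R\Psi(S,R),\qquad\Psi(S,R)=\frac1{2p}\operatorname{Tr}\Lambda^p-\log|\det R|-\frac1n\log\det S .$$
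The minimum is attained by coercivity, and $N=E$ at a minimizer. Call $R$ *balanced* if $E/2\preceq N\preceq2E$. Since $\operatorname{Tr}\Lambda^p=\operatorname{Tr}\sigma=\operatorname{Tr}N$ and $t^{p-1}\le2t^p+2^{1-p}$ for $t\ge0$, a balanced $R$ satisfies
$$\|\Lambda\|\le2,\qquad\|\rho\|\le2d,\qquad\rho\preceq4M,\qquad\operatorname{Tr}M\le3d. \tag{2}$$

For a second pair $(S',R')$, put $\hat S=S^{-1/2}S'S^{-1/2}$ and $\hat R=(R^{-1}R'R'^TR^{-T})^{1/2}$.

**Lemma 2.3:** With $M^\circ=(\Lambda^p+\sigma)/2$,
$$N\bullet\log\hat R-M^\circ\bullet\log\hat S\le\frac{\operatorname{Tr}\Lambda'^p-\operatorname{Tr}\Lambda^p}{2p}\le\frac{N\bullet(\hat R^q-E)+M^\circ\bullet(\hat S^{-q}-E)}q .$$

*Proof.* Stack the $B_i$ into a $dn\times n$ matrix $B$, and let
$$\phi(a,b,c)=\|(\hat R^a\otimes\hat S^{-b/2})B\hat S^{-c/2}\|_{2p}^{2p}.$$
Then $\phi(0,0,0)=\operatorname{Tr}\Lambda^p$ and, by orthogonal invariance, $\phi(1,1,1)=\operatorname{Tr}\Lambda'^p$. By Lemma 2.1(iii), $\phi$ is log-convex and hence convex. The matrix $(BB^T)^p$ has blocks $B_i\rho B_j$, so its partial traces are $N$ and $\sigma$. The tangent inequality at the origin is therefore the lower bound.

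For the upper bound, use $\phi(1,1,1)\le\frac12\phi(2,0,0)+\frac14\phi(0,4,0)+\frac14\phi(0,0,4)$. By Lemma 2.1(ii), these three values are at most $N\bullet\hat R^q$, $\sigma\bullet\hat S^{-q}$ and $\Lambda^p\bullet\hat S^{-q}$. ∎

**Lemma 2.4:** Let $\zeta=(2n)^{-c}$ for a constant $c\ge1$. Given $S\succ0$, $O(L^2)$ full iterations produce a balanced $R$ such that, for all $S'\succ0$,
$$-M\bullet\log\hat S-\zeta d(\|\log\hat S\|+2L)\le\Phi(S')-\Phi(S)\le\tfrac1qM\bullet(\hat S^{-q}-E)+\zeta .$$

*Proof.* Let $G=(B_i\bullet B_j)_{ij}$. For balanced $R$, (2) gives
$$E/(4d)\preceq G\preceq2nE. \tag{3}$$
Start from an $R$ with $G=E/d$. By (3) at the minimizer, $\Psi(S,R)-\Phi(S)\le1+\frac d2\log(2nd)$.

The matrix $N$ is positive definite, because the range of $\Lambda$ contains that of every $B_i$. Let $\xi=\operatorname{Tr}(N-E-\log N)$. Since $\operatorname{Tr}\Lambda^p$ is convex in $RR^T$,
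$$\Psi(S,R')-\Psi(S,R)\ge\tfrac12N\bullet(\hat R^2-E)-\log\det\hat R\ge-\xi/2 .$$
By Lemma 2.3, the update $R:=RN^{-1/q}$ decreases $\Psi$ by at least $\xi/q$. So it multiplies the error $\Psi(S,R)-\Phi(S)$ by at most $1-2/q$, and $\xi$ is at most $q$ times this error. After $O(L^2)$ updates, both the error and $\|N-E\|$ are at most $\zeta$.

The upper bound now follows from Lemma 2.3 with $R'=R$ and from $-\log t\le(t^{-q}-1)/q$. For the lower bound, let $R'$ be optimal for $S'$. Applying (3) to both pairs gives $\|\log\hat R\|\le\|\log\hat S\|+\frac12\log(8nd)$. This bounds the remaining term $(N-E)\bullet\log\hat R$. ∎

## 3. Large-Update IPMs for CQSDO

### 3.1. The CQSDO problem

The primal and dual problems are
$$(P)\quad\min\{C\bullet X+\tfrac12X\bullet\Omega(X):\ A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},$$
$$(D)\quad\max\{b^Ty-\tfrac12X'\bullet\Omega(X'):\ S=C+\Omega(X')-\textstyle\sum_iy_iA_i\succeq0\}.$$
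As in [1], we are given a strictly feasible $(X^0,y^0,S^0)$ with $X'=X^0$.

Let $d\ge1$ be the dimension of $\operatorname{span}\{A_i\}+\operatorname{range}\Omega$. A basis of this space defines $\mathcal A$, and the dual slacks are $S(u)=S^0+\mathcal Au$. Let $c(u)$ be the minimum of $-b^Ty+\frac12X'\bullet\Omega(X')$ over all $(X',y)$ with slack $S(u)$. This is a finite convex quadratic function, since $X^0$ satisfies the primal equations. Given the matrix of $\Omega$, we obtain $\mathcal A$ and $c$ by one elimination in $O(n^6)$ operations. None is needed if $\Omega=0$ and the $A_i$ are linearly independent.

For a convex quadratic $\varphi$ with Hessian $H$, write $\|v\|_H^2=v^THv$ and define
$$\operatorname{gap}_\varphi(u,X)=\varphi(u)-\inf_v\{\varphi(v)-X\bullet S(v)\}.$$
This is subadditive and positively homogeneous in $(\varphi,X)$. It is finite exactly when $\mathcal A^*X=\nabla\varphi(w)$ for some $w$, and then
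$$\operatorname{gap}_\varphi(u,X)=X\bullet S(u)+\tfrac12\|u-w\|_H^2. \tag{4}$$
Minimizing over $(X',y)$ shows that $\operatorname{gap}_c(u,X)$ is finite exactly when $X$ satisfies the primal equations. In that case it equals the duality gap.

### 3.2. Centered points for CQSDO

A triple $(u,R,X)$ is *$(\alpha,\nu)$-centered for $\varphi$* if $S=S(u)\succ0$, $R$ is balanced for $S$, and
$$X\succeq\alpha S^{-1/2}MS^{-1/2},\qquad\operatorname{gap}_\varphi(u,X)\le\nu .$$
This notion is invariant under congruences and under affine changes of $u$. *Recentering* means turning a $(\frac14,12d)$-centered triple into a $(\frac12,6d)$-centered one.

Fix such an input, with weights $\rho_0,\sigma_0,M_0$. After a translation and a congruence, it has $u=0$ and $S(v)=E+\mathcal Av$. Add a constant to $\varphi$ so that $\varphi(v)=\operatorname{gap}_\varphi(v,X)$.

Round the eigenvalues of $M_0$ up to powers of two, and call the result $\bar M$. It has $k=O(L)$ eigenspaces, and $E/n\preceq M_0\preceq\bar M\preceq2M_0\preceq8X$. Let $\mathcal P$ keep the diagonal blocks of these eigenspaces. Put $\mathcal Uv=\rho_0^{1/2}\mathcal Av$ and $\mathcal Dv=\mathcal P\mathcal Av$. We factorize the positive definite form
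$$\|v\|^2:=\|\mathcal Uv\|_F^2+\bar M\bullet(\mathcal Dv)^2+\|v\|_H^2 \tag{5}$$
and use coordinates in which it is the Euclidean norm. **All back-solves of one recentering use this single factor.** In these coordinates $H\preceq E$, and
$$v=\mathcal A^*\mathcal Q(v)+Hv,\qquad\mathcal Q(v)=\tfrac12\big(\rho_0\,\mathcal Av+(\mathcal Av)\rho_0\big)+\bar M\,\mathcal Dv. \tag{6}$$

Call a sequence $(e_t)$ *Bessel* if $\sum_te_te_t^T\preceq E$. From (5) and $N\succeq E/2$ we get $E\preceq2RR^T$. Hence every Bessel sequence satisfies
$$\sum_t(\mathcal Ae_t)^2\preceq4E,\qquad\sum_t(\mathcal Ae_t)\rho_0(\mathcal Ae_t)\preceq2\sigma_0\preceq4\bar M. \tag{7}$$

Call a vector $g$ *$\beta$-small* if, for each sign, we have computed a representation
$$\pm g=\mathcal A^*Z+Hw,\qquad Z\succeq-\beta\bar M,\qquad\operatorname{Tr}Z\le\beta d,\qquad\|w\|_H\le\beta\sqrt d .$$
The parameter $\beta$ is subadditive and homogeneous. By (2), (6) and (7),
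$$\text{every vector }v\text{ is }16nd\|v\|\text{-small}. \tag{8}$$
If $S(v)\succeq0$, then (4) and $\varphi(0)\le12d$ give
$$\|S(v)\|/n\le\bar M\bullet S(v)\le8\varphi(v),\qquad\|v\|_H\le\sqrt{2\varphi(v)}+\sqrt{24d}. \tag{9}$$
Since $\pm g^Tv=Z\bullet S(v)-\operatorname{Tr}Z+w^THv$, every $\beta$-small $g$ then satisfies
$$|g^Tv|\le9\beta(\varphi(v)+d). \tag{10}$$

### 3.3. The new search directions for CQSDO

Let $\kappa=1/40$ and $\beta_0=10^{-3}$. Recentering minimizes
$$F_g(u)=\varphi_g(u)+\Phi(S(u))-\Phi(E)+\frac1{2p}\operatorname{Tr}\big(\kappa S(u)^{-1}\big)^{2p},\qquad\varphi_g(u)=\varphi(u)-g^Tu,$$
over $S(u)\succ0$, while it builds a $\beta_0$-small perturbation $g$. At the current point $u$, let $S=S(u)$ and take $M$ from Lemma 2.4. Put
$$\tilde M=M+(\kappa S^{-1})^{2p},\qquad\hat{\mathcal A}v=S^{-1/2}(\mathcal Av)S^{-1/2},\qquad\Xi(v)=\exp(\log\tilde M-r\hat{\mathcal A}v).$$
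The search direction comes from the convex model
$$f(v)=\varphi_g(u+v)-\varphi_g(u)+\tfrac1r\operatorname{Tr}(\Xi(v)-\tilde M).$$

The parameters are
$$\delta_0=c_0dL,\quad r=c_1L^2,\quad\eta=\frac1{c_2rL},\quad\delta_1=(2n)^{-c_3},\quad\beta_1=\frac{\beta_0}{2\lceil\log_2(\delta_0/\delta_1)\rceil}.$$
Further, $T=2^{\ell-1}$ is the least power of two above $c_4\sqrt dL^5$, and $\zeta=(2n)^{-c_5}$. The absolute constants $c_0,\dots,c_5$ are chosen sufficiently large, in this order.

**Algorithm 1** (recentering)

**Step 0** Factorize (5). Set $u:=0$, $g:=0$ and $\delta:=\delta_0$.

**Step 1** Apply Lemma 2.4 at $S(u)$ and set up $f$. If $\delta\le\delta_1$, go to Step 4.

**Step 2** Draw a fresh Gaussian matrix $\Gamma$ as in Section 4. For $t=1,\dots,T+1$, let $V_t$ be spanned by $e_1,\dots,e_{t-1}$ and the *blocking vectors* that Theorem 4.3 prescribes up to time $t$. Compute $v_t\in V_t$ such that $f(v_t)\le\min_{V_t}f+\zeta$ and the component of $\nabla f(v_t)$ in $V_t$ has norm at most $\zeta$. Let $g_t$ be the component orthogonal to $V_t$.

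- If $f(v_t)\le-\eta\delta/4$, set $u:=u+v_t$ and $\delta:=(1-\eta/5)\delta$, and go to Step 1.
- Otherwise, if $g_t=0$, set $\bar g:=\nabla f(v_t)$ and go to Step 3.
- Otherwise set $e_t:=g_t/\|g_t\|$.

If the loop finishes, set $\bar g:=\sum_{t\le T}\|g_t\|^{-1}\nabla f(v_t)\big/\sum_{t\le T}\|g_t\|^{-1}$.

**Step 3** Test whether the representations from (8) and Theorem 4.3 show $\bar g$ to be $\beta_1$-small. If so, set $g:=g+\bar g$ and $\delta:=\delta/2$, and go to Step 1. If not, repeat Step 2.

**Step 4** Set $g:=g+\nabla f(0)$, with representation $g=\mathcal A^*Z+Hw$. Return $u$, the current $R$, and
$$X_+=(\tilde X+Z+8\beta_0X)/(1+8\beta_0),\qquad\tilde X=S^{-1/2}\tilde MS^{-1/2}.$$

The outer algorithm works in the original coordinates and always uses $\varphi=c/\mu+Y\bullet S(\cdot)$.

**Algorithm 2**

**Step 0** Apply Lemma 2.4 at $S^0$. Set $u:=0$, $\mu:=X^0\bullet S^0$, $Y:=(S^0)^{-1/2}M(S^0)^{-1/2}$ and $X:=X^0/\mu+Y$.

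**Step 1** While $Y\not\preceq X^0/\mu$, set $Y:=Y/2$ and $X:=(X+X^0/\mu)/2$, and recenter.

**Step 2** Set $X:=(X-Y+X^0/\mu)/2$ and then $Y:=0$, and recenter.

**Step 3** While $6d\mu>\varepsilon$, set $\mu:=\mu/2$ and $X:=2X$, and recenter. Return $\mu X$ and the dual solution belonging to $u$.

## 4. The Analysis and Complexity of the Algorithms

We first construct the blocking vectors. They ensure that the sum of the orthonormal vectors $e_t$ is $\beta$-small with $\beta$ polylogarithmic.

**Lemma 4.1:** Let $Y_1,\dots,Y_t\in S^j$ satisfy $\sum_sY_s^2\preceq E/4$, and suppose that $Y_s\bullet\exp\big(\sum_{i<s}(Y_i-Y_i^2)\big)=0$ for all $s$. Then $\sum_sY_s\preceq(\log j+\frac14)E$.

*Proof.* We have $e^{y-y^2}\le1+y$ for $|y|\le\frac12$. By Lemma 2.1(i), $\operatorname{Tr}\exp\sum_{i\le s}(Y_i-Y_i^2)$ is therefore nonincreasing in $s$. Its initial value is $j$. ∎

Let $\Gamma$ be a $T\times d$ matrix with independent $\mathcal N(0,1/T)$ entries and rows $\Gamma_i$. We use two known facts, in which $z$ is a standard Gaussian vector.

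- For $Y_i\in S^n$, $\Pr(\|\sum z_iY_i\|\ge s)\le2n\exp(-s^2/(2\|\sum Y_i^2\|))$ [18].
- For a bounded set $\mathcal T$, $\mathbb E\sup_{v\in\mathcal T}\big|\|\Gamma v\|-\|v\|\big|=O(T^{-1/2})\,\mathbb E\sup_{v\in\mathcal T}|z^Tv|$ (Theorem 9.1.1 in [19]).

The first fact and (7) give $\mathbb E\|\mathcal Dz\|^2=O(L)$. Apply the second to $\mathcal T=\{\mathcal D^*Y:Y\in\mathbb R^{n\times n},\ \|Y\|_1\le1\}$. By Markov's inequality, for a suitable $a=O(L)$ with $a\ge16$, the following holds with probability at least $1/2$:
$$\sum_i\|\mathcal D\Gamma_i\|^2\le a,\qquad\big|\|\Gamma\mathcal D^*Y\|-\|\mathcal D^*Y\|\big|\le\tfrac12\sqrt{a/T}\,\|Y\|_1\quad\text{for all }Y. \tag{11}$$
Since (11) is uniform in $Y$, the sequences below may depend on $\Gamma$.

Define the symmetric bilinear product $x*e=\mathcal D^*\big((\mathcal Ux)^T\mathcal Ue\big)$. Put $\gamma=6\ell^3\sqrt a$ and $x_t=e_1+\dots+e_t$.

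**Lemma 4.2:** Assume (11). There are two homogeneous linear conditions on $e_t$, determined by $\Gamma$ and $e_1,\dots,e_{t-1}$, with the following property. If a Bessel sequence $e_1,\dots,e_T$ meets them at every time, then $\|\mathcal Ax_T\|\le4L+1$, and $(\gamma^{-1}x_{t-1}*e_t)_{t\le T}$ is again Bessel.

*Proof.* The first condition is the orthogonality in Lemma 4.1 for the matrices $\frac14\operatorname{diag}(\mathcal Ae_t,-\mathcal Ae_t)$. Together with (7), it gives $\|\mathcal Ax_T\|\le4L+1$.

Define $J_t:\mathbb R^T\to\mathbb R^{n\times n}$ by $J_tz=(\mathcal Ue_t)\,\mathcal D(\Gamma^Tz)$. We claim that
$$\sum_tJ_tJ_t^*\preceq aE,\qquad\sum_tJ_t^*J_t\preceq aE. \tag{12}$$
The first bound holds because $\mathcal U$ is a contraction and $(e_t)$ is Bessel:
$$\sum_t\|J_t^*U\|^2=\sum_{i,t}\big(\mathcal Ue_t\bullet(U\,\mathcal D\Gamma_i)\big)^2\le\sum_i\|U\,\mathcal D\Gamma_i\|_F^2\le a\|U\|_F^2 .$$
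For the second, let $\sum_t\|U_t\|_F^2\le1$ and $Y=\sum_t(\mathcal Ue_t)^TU_t$. Then $\sum_tJ_t^*U_t=\Gamma\mathcal D^*Y$ and $\|Y\|_1\le\sqrt T$. By (7) and (5),
$$v^T\mathcal D^*Y\le\Big(\sum_t\|(\mathcal Ue_t)\mathcal Dv\|_F^2\Big)^{1/2}\le\big(4\bar M\bullet(\mathcal Dv)^2\big)^{1/2}\le2\|v\|.$$
So (11) gives $\|\Gamma\mathcal D^*Y\|\le2+\frac12\sqrt a\le\sqrt a$, which proves (12).

Below, $I$ ranges over the dyadic intervals of $\{1,\dots,T\}$, which form $\ell$ levels. Let $\mathcal B(t)$ be the set of maximal dyadic intervals in $[1,t-1]$. It has at most $\ell$ members. For an index set $I'$, write $J_{I'}=\sum_{s\in I'}J_s$, and put
$$\Sigma_t=\sum_IJ_{I\cap[1,t]}^*J_{I\cap[1,t]},\qquad K_t=\sum_{I\ni t}J_{I\cap[1,t-1]},\qquad Y_t=\frac{J_t^*K_t+K_t^*J_t}{20a\ell^4}.$$
Then $\Sigma_t-\Sigma_{t-1}=\ell J_t^*J_t+20a\ell^4Y_t$, and $Y_t$ is linear in $e_t$. The second condition is the orthogonality in Lemma 4.1 for these $Y_t$.

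We prove by induction that $\Sigma_t\preceq\omega E$, where $\omega=25a\ell^5$. Suppose this holds before time $t$, and let $s\le t$. Then $\|K_s\|\le\ell\sqrt\omega$. Moreover, $K_s$ is a combination of the $J_I$ with $I\in\mathcal B(s)$, with coefficients in $[0,\ell]$. For a unit vector $z$, (12) therefore gives
$$\sum_{s\le t}\|K_s^*J_sz\|^2\le\ell^2\omega a,\qquad\sum_{s\le t}\|J_s^*K_sz\|^2\le\ell^3a\sum_{I\subseteq[1,t-1]}\|J_Iz\|_F^2\le\ell^3a\omega .$$
Hence $\sum_{s\le t}Y_s^2\preceq4\ell^3a\omega(20a\ell^4)^{-2}E=E/4$. By Lemma 4.1 and $\log T+\frac14\le\ell$, we get $\Sigma_t\preceq(\ell a+20a\ell^5)E\preceq\omega E$.

Finally, let $\sum_tz_t^2\le1$, and put
$$x_I=\sum_{s\in I}e_s,\qquad y_I=\sum_{t:\,I\in\mathcal B(t)}z_te_t,\qquad Y=\sum_I(\mathcal Ux_I)^T\mathcal Uy_I.$$
Then $\sum_tz_t\,x_{t-1}*e_t=\mathcal D^*Y$. The Bessel property gives $\sum_I\|x_I\|^2\le\ell T$ and $\sum_I\|y_I\|^2\le\ell$. Thus $\|Y\|_1\le\ell\sqrt T$, and
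$$\|\Gamma\mathcal D^*Y\|=\Big\|\sum_IJ_I^*\mathcal Uy_I\Big\|\le\sqrt{\ell\|\Sigma_T\|}\le5\ell^3\sqrt a .$$
By (11), $\|\mathcal D^*Y\|\le\gamma$, which is the required Bessel property. ∎

**Theorem 4.3:** Assume (11). Before each time $t\le T$, one can compute $O(L)$ blocking vectors with $O(L^2)$ back-solves, such that the following holds. If $e_1,\dots,e_T$ are orthonormal and each $e_t$ is orthogonal to its blocking vectors, then $x_T$ is $O(L^{9/2})$-small.

*Proof.* Let $h=\lceil\log_2(nd^2)\rceil$, and define
$$e_t^0=e_t,\qquad x_t^j=\sum_{s\le t}e_s^j,\qquad e_t^{j+1}=-\gamma^{-1}x_{t-1}^j*e_t^j\qquad(0\le j<h).$$
Given the past, $e_t^j$ is a linear function of $e_t$. So the two conditions of Lemma 4.2 for each sequence $(e_t^j)$ become linear conditions on $e_t$. Their normal vectors are the blocking vectors. Each is found by applying at most $h$ adjoint maps, at one back-solve per map. By induction on $j$, all sequences $(e_t^j)$ are Bessel.

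Orthonormality implies $T\le d$, so $\ell=O(L)$. Fix $j<h$, and write $x=x_T^j$, $x'=x_T^{j+1}$ and $W=\mathcal Ax$. Then $\|W\|\le4L+1$ and $\|x\|^2\le d$. Also
$$x*x=\sum_te_t^j*e_t^j-2\gamma x'.$$
Together with (6), this gives $\pm x-\frac12x'=\mathcal A^*Z_\pm\pm Hx$, where
$$Z_\pm=\pm\mathcal Q(x)+\frac1{4\gamma}\mathcal P(W\rho_0W)-\frac1{4\gamma}\mathcal P\sum_t(\mathcal Ae_t^j)\rho_0(\mathcal Ae_t^j).$$
By Lemma 2.1(v) and completion of the square,
$$\pm\tfrac12(\rho_0W+W\rho_0)+\frac1{4\gamma}\mathcal P(W\rho_0W)\succeq\pm\tfrac12(\rho_0W+W\rho_0)+\frac{W\rho_0W}{4\gamma k}\succeq-\gamma k\rho_0 .$$
The matrices $\bar M$ and $\mathcal Dx$ commute. Using (2) and (7), we obtain
$$Z_\pm\succeq-(4\gamma k+\|W\|+1)\bar M,\qquad\operatorname{Tr}Z_\pm\le18d\|W\|+d,\qquad\|x\|_H\le\sqrt d.$$
These are representations with parameter $O(\gamma k)=O(L^{9/2})$. Add them according to
$$\pm x_T^0=\big(\pm x_T^0-\tfrac12x_T^1\big)+\sum_{j=1}^{h-1}2^{-j}\big(x_T^j-\tfrac12x_T^{j+1}\big)+2^{-h}x_T^h.$$
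The last term is $16$-small by (8). ∎

Next we relate the model $f$ to $F_g$. Let $g$ be $\beta_0$-small. By (10), $\varphi_g\ge\varphi/2-d$ on the feasible set. Since $\Psi(S,R)\ge\Psi(\|S\|E,R)$, we also have $\Phi(S)\ge\Phi(E)-(d+1)\log\|S\|$. With (9) this gives
$$F_g(u)\ge\tfrac14\varphi(u)+\tfrac1{2p}\operatorname{Tr}(\kappa S(u)^{-1})^{2p}-O(dL),\qquad F_g(0)\le12d+1.$$
Fix $c_0$ so that $F_g(0)-\inf F_g\le\delta_0$. Every $u$ with $F_g(u)\le F_g(0)+\delta_0$ then satisfies
$$\varphi(u)=O(dL),\qquad\|S(u)\|\le\text{poly},\qquad\|S(u)^{-1}\|=O(1),\qquad\operatorname{Tr}\tilde M=O(dL^2). \tag{13}$$
At such a point, (7) gives $\sum_t(\hat{\mathcal A}e_t)^2\preceq C_0^2E$ for all Bessel sequences, with an absolute constant $C_0\ge1$. Use Lemma 2.1(i) and $e^y\le1+y+y^2$ for $|y|\le1$. For a unit vector $e$ and $0<s\le1/(rC_0)$, we get
$$f(v-se)\le f(v)-s\,e^T\nabla f(v)+s^2\big(\tfrac12+r\,\Xi(v)\bullet(\hat{\mathcal A}e)^2\big). \tag{14}$$

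**Lemma 4.4:** Let $g$ be $\beta_0$-small, and let $F_g(u)-\inf F_g\le\delta\le\delta_0$.

(a) If $f(v)\le1$, then $S(u+v)\succ0$, both $\|v\|$ and $\operatorname{Tr}\Xi(v)$ are at most poly, and $F_g(u+v)\le F_g(u)+f(v)+\zeta$.

(b) Let $\delta>\delta_1$. Suppose that $g'=g+\bar g$ is $\beta_0$-small and that $f(v)\ge\bar g^Tv-\eta\delta/3$ for all $v$. Then $F_{g'}(u)-\inf F_{g'}\le\delta/2$.

*Proof.* Apply Lemma 2.3 to the single constraint matrix $\kappa E$, with $\hat R=1$. It shows that the bounds of Lemma 2.4 hold for $F_g-\varphi_g$, with $\tilde M$ in place of $M$.

(a) Put $\Delta=\hat{\mathcal A}v$, and suppose first that $\Delta\succeq-E/(2q)$. Then $u+v$ is strictly feasible, so $\varphi_g(u+v)\ge\varphi(u+v)/2-d$. Now $f(v)\le1$ and (13) give $\varphi(u+v)=O(dL)$ and $\operatorname{Tr}\Xi(v)=O(rdL)$. By (9) and (5), $\|v\|\le\text{poly}$. Since $\tilde M\succeq E/n$, for large $c_1$ we have
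$$\Delta\succeq-r^{-1}\log\big(n\operatorname{Tr}\Xi(v)\big)E\succ-E/(2q).$$
The convex set $\{f\le1\}$ thus contains $0$ and misses the boundary of $\{v:\hat{\mathcal A}v\succeq-E/(2q)\}$. So it lies inside that set, and our supposition always holds.

Let $W=(E+q\Delta)^{-1}\preceq2E$ and $P=W\tilde MW$. For large $c_1$, Lemmas 2.2 and 2.1(iv) give $D(P,\tilde M)\le\frac rq\|\tilde M^{1/2}(W-E)\|_F^2$. Expanding $D(P,\Xi(v))\ge0$ and using $q\Delta=W^{-1}-E$, we obtain
$$\tfrac1r\operatorname{Tr}(\Xi(v)-\tilde M)\ge-P\bullet\Delta-\tfrac1q\tilde M\bullet(W-E)^2=\tfrac1q\tilde M\bullet(W-E).$$
By Bernoulli's inequality, $W\succeq(E+\Delta)^{-q}$. The upper bound of Lemma 2.4 completes (a).

(b) Take any $u+v$ with $F_{g'}(u+v)\le F_{g'}(0)$, and put $\Delta=\hat{\mathcal A}v$. By (13) at both points, $\|\log(E+\Delta)\|=O(L)$. Let $\theta=r\eta$ and $U=e^{1/(2\theta)}-1$. For large $c_2$ we have $\theta<1$, $\theta U\ge1$ and $\Delta\preceq UE$.

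Consider the function $1-e^{-\theta y}-\theta\log(1+y)$. Its derivative has the sign of $\log(1+y)-\theta y$. So it decreases to $0$ on $(-1,0]$, and on $[0,\infty)$ it first increases and then decreases. It is positive at $U$, hence nonnegative on $(-1,U]$. With Lemma 2.1(i), this gives
$$-\eta\delta/3\le f(\eta v)-\eta\bar g^Tv\le\eta\big[\varphi_{g'}(u+v)-\varphi_{g'}(u)-\tilde M\bullet\log(E+\Delta)\big].$$
By Lemma 2.4, the bracket is at most $F_{g'}(u+v)-F_{g'}(u)+O(\zeta dL)$. The last term is at most $\delta/6$ for large $c_5$. ∎

The next lemma is where the factor $\sqrt d$ arises.

**Lemma 4.5:** Let $g$, $u$ and $\delta>\delta_1$ be as in Lemma 4.4, and suppose that Step 2 produces $\bar g$. Then $f(v)\ge\bar g^Tv-\eta\delta/3$ for all $v$. If (11) holds, then $\bar g$ is $\beta_1$-small.

*Proof.* Every computed $v_t$ has $-\eta\delta/4<f(v_t)\le\zeta$, so $\|v_t\|\le\text{poly}$. By convexity,
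$$f(v)\ge-\eta\delta/4-\zeta\|v_t\|+\nabla f(v_t)^Tv.$$
As $\bar g$ is a convex combination of these gradients, the first claim follows. If some $g_t=0$, the second claim follows from (8).

Otherwise $T\le d$, and we bound $\sum_t\|g_t\|$. Put $v_0=0$ and $\Xi_t=\Xi(v_t)$. For $s<t$ we have $v_s-v_t\in V_t$. Convexity of $\varphi$ and Lemma 2.2 then give
$$\|\Xi_t^{1/2}-\Xi_s^{1/2}\|_F^2\le D(\Xi_t,\Xi_s)\le r\big(f(v_s)-f(v_t)+\zeta\|v_s-v_t\|\big).$$
For a dyadic interval $I=(s,t]$, let $G_I=\Xi_t^{1/2}-\Xi_s^{1/2}$. The function values telescope on each level, and $r\eta\delta=O(d)$. Hence $\sum_I\|G_I\|_F^2=O(dL)$.

Each $\Xi_t^{1/2}$ is the sum of $\tilde M^{1/2}$ and at most $\ell$ of the $G_I$. Therefore
$$\sum_{t\le T}\Xi_t\bullet(\hat{\mathcal A}e_t)^2\le(\ell+1)C_0^2\Big(\operatorname{Tr}\tilde M+\sum_I\|G_I\|_F^2\Big)=O(dL^3).$$
Now take $s=1/(rC_0)$. Since $v_t-se_t\in V_{t+1}$, we have $f(v_{t+1})\le f(v_t-se_t)+\zeta$. Summing (14) over $t\le T$ gives
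$$\sum_{t\le T}\|g_t\|\le rC_0\big(\eta\delta/4+(T+1)\zeta\big)+Ts+O(dL^3)=O(dL^3).$$
By the Cauchy–Schwarz inequality, $1/\sum_t\|g_t\|^{-1}=O(dL^3/T^2)$. The vector $\bar g$ is within distance $\zeta$ of $x_T/\sum_t\|g_t\|^{-1}$. By Theorem 4.3 and (8), it is $O(dL^{15/2}/T^2+nd\zeta)$-small. This parameter is at most $\beta_1=\Theta(1/L)$ for large $c_4$ and $c_5$. ∎

**Theorem 4.6:** From a $(\frac14,12d)$-centered triple, Algorithm 1 returns a $(\frac12,6d)$-centered triple. It uses $O(L^6)$ full iterations. In expectation, it uses $O(\sqrt dL^{11})$ back-solves and $\tilde O(dn^3+d^{3/2}n^2)$ further operations.

*Proof.* The number $\delta$ is halved at most $\lceil\log_2(\delta_0/\delta_1)\rceil$ times, so $g$ stays $\beta_0/2$-small before Step 4. Lemmas 4.4 and 4.5 preserve the inequality $F_g(u)-\inf F_g\le\delta$.

On entering Step 4, Lemma 4.4(a) gives $f\ge-\delta_1-\zeta$ everywhere. Then (14) with $v=0$ and $s=\sqrt{\delta_1}$ gives $\|\nabla f(0)\|\le\sqrt{\delta_1}\cdot\text{poly}$. By (8), for large $c_3$, the final $g$ is $\beta_0$-small. By construction,
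$$\nabla\varphi(u)=g+\mathcal A^*\tilde X. \tag{15}$$

Let $m_0=\operatorname{Tr}(\kappa S^{-1})^{2p}$. Convexity of $\varphi$ and (15) imply
$$\varphi_g(u)+\operatorname{Tr}\tilde X\le\varphi(0)+\operatorname{Tr}\tilde M\le15d+m_0 .$$
Since $t^{2p+1}\ge\frac12(t^{2p}-2^{-2p})$ for $t\ge0$, we have $\operatorname{Tr}\tilde X\ge20(m_0-1)$. Together with $\varphi_g\ge\varphi/2-d$, this yields
$$m_0\le2d,\qquad\operatorname{Tr}\tilde M\le5d,\qquad\varphi(u)\le36d.$$
By (9) and (10), $Z\bullet S=\operatorname{Tr}Z+g^Tu-w^THu\le348\beta_0d$. By (15), $\mathcal A^*(\tilde X+Z)=\nabla\varphi(u-w)$. So (4) gives $\operatorname{gap}_\varphi(u,\tilde X+Z)\le5d+349\beta_0d$, and
$$\operatorname{gap}_\varphi(u,X_+)\le5d+349\beta_0d+8\beta_0\cdot36d\le6d .$$
Also $Z+8\beta_0X\succeq0$, so $X_+\succeq\tilde X/2\succeq\frac12S^{-1/2}MS^{-1/2}$. The output is therefore centered as claimed.

Step 1 is executed $O(\eta^{-1}\log(\delta_0/\delta_1))=O(L^4)$ times, with $O(L^2)$ full iterations each time. Since (11) has probability at least $1/2$, each execution is followed by at most two runs of Step 2 in expectation. A run uses $O(TL^2)$ back-solves, including those for the gradients, the matrices $\mathcal D\Gamma_i$ and the bases of the $V_t$.

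It remains to count the other operations. Store an orthonormal basis of $V_t$, its images under $\hat{\mathcal A}$, and the restriction of $\varphi_g$. With $j=\dim V_t=\tilde O(\sqrt d)$, a value and gradient of $f|_{V_t}$ then cost $O(jn^2+n^3)$ operations and no back-solve.

By Lemma 4.4(a) and (14), an error $\zeta^2/\text{poly}$ in the function value meets both requirements on $v_t$. The points with that error contain a ball of radius $1/\text{poly}$ and lie in a ball of radius poly. Under these conditions Vaidya's cutting-plane method [20] finds such a point with $O(jL)$ evaluations and $O(j^3)$ further operations per evaluation. As $d\le n^2$, this is $\tilde O(dn^2+\sqrt d\,n^3)$ operations for each $t$. Updating $J_t$, $K_t$ and the potentials of Lemma 4.2 costs $\tilde O(Tn^3+T^2n^2+T^3)$, which is within the same bound. There are $\tilde O(\sqrt d)$ values of $t$ in all, in expectation. ∎

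Multiplying by the number of updates gives the main result.

**Theorem 4.7:** Let $(X^0,y^0,S^0)$ be strictly feasible, let $\varepsilon>0$, and put
$$\mathcal K=\log\frac{n\,X^0\bullet S^0}{\min\{\varepsilon,\lambda_{\min}(X^0S^0)\}}.$$
With probability one, Algorithm 2 returns strictly feasible solutions of $(P)$ and $(D)$ with duality gap at most $\varepsilon$. After the elimination of Section 3.1, it uses $O(\mathcal K\log^6n)$ full iterations. In expectation, it uses $O(\mathcal K\sqrt d\log^{11}n)$ back-solves and $\mathcal K\cdot\tilde O(dn^3+d^{3/2}n^2)$ further operations.

*Proof.* We check that every input of Algorithm 1 is $(\frac14,12d)$-centered. After Step 0 of Algorithm 2, $X\succeq Y$ and the gap is at most $1+3d$. So the triple is $(\frac12,6d)$-centered.

Consider a $(\frac12,6d)$-centered triple in Step 1 or 2. It satisfies
$$c(u)/\mu\le\varphi(u)\le\varphi(0)+6d\le c(0)/\mu+9d,$$
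so $\operatorname{gap}_{c/\mu}(u,X^0/\mu)\le9d+1$. Step 1 averages $(\varphi,X)$ with $(c/\mu,X^0/\mu)$. Step 2 averages $(c/\mu,X-Y)$, whose gap is at most $6d$, with the same pair. In both cases the new gap is at most $8d$, and the new matrix dominates $X/2$. Step 3 doubles $(\varphi,X)$ and so gives a gap of at most $12d$.

Initially $Y\preceq3d(S^0)^{-1}\preceq3dX^0/\lambda_{\min}(X^0S^0)$. Hence Steps 1 and 3 each recenter $O(\mathcal K)$ times. At the end, $\mu X\succ0$, $S(u)\succ0$ and $\operatorname{gap}_c(u,\mu X)\le6d\mu\le\varepsilon$. In particular the gap is finite, so $\mu X$ satisfies the primal equations. Theorem 4.6 gives the counts. ∎

**Corollary 4.8:** Let $\varepsilon\le1$. Suppose that the eigenvalues of $X^0S^0$ lie between two positive absolute constants, as they do near the 1-center. Then Algorithm 2 needs $O(\log^6n\log(n/\varepsilon))$ full iterations and an expected
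$$O\big(\sqrt{m+\operatorname{rank}\Omega}\,\log^{11}n\,\log(n/\varepsilon)\big)$$
back-solves. For SDO, the expected number of back-solves is $O(\sqrt m\log^{11}n\log(n/\varepsilon))$.

## 5. Conclusions

In exact arithmetic and from a strictly feasible start, a large update for CQSDO can be carried out with $O(\log^6n)$ full iterations and an expected $\tilde O(\sqrt d)$ back-solves. The kernel-function bound is $O(\sqrt n\log n)$ factorizations per update. The saving comes from blocking $O(\log n)$ vectors per subspace step, which turns an unsuccessful search for descent into a primal certificate.

The logarithmic exponents have not been optimized, and numerical stability has not been studied. Two questions remain: whether the Gaussian matrix can be avoided, and whether the weights in (1) can also be obtained from $\tilde O(\sqrt d)$ back-solves.
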